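\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\bigskip\noindent$\bullet$\ \ #1\par\medskip\noindent}

\begin{document}

\begin{center}
{\large\bf Many-level system with noise: the universal decay law.}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the long-time decay of a deterministic $N$-level system coupled by a real or complex Gaussian matrix to $M\propto N$ continua. The level distribution is arbitrary apart from a regularity condition, which the degenerate two-level system meets unless $M/N\to1/2$. For $1\ll t\le c\sqrt{N\log N}$ we prove an asymptotic formula for the decaying part of the survival probability. It holds with vanishing relative error for any deterministic initial state and a typical realization of the noise. The rates are set by the upper edge of the resonance cloud. The exponentials are multiplied by a universal function of $s=t^2/(2\pi N\varrho)$, where $\varrho$ is the Blue's function density at that edge. For complex couplings this function is $\sinh s/s$. For a typical realization the formula fails when $t\ge C\sqrt{N\log N}$.
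\end{abstract}

\section{Introduction}

A quantum system with $N$ bound states that leak into $M$ continua is described, in the Markovian limit, by the effective Hamiltonian
\begin{equation}\label{model}
X=H-i\gamma VV^\dagger .
\end{equation}
Here $H$ governs the closed system and the $N\times M$ matrix $V$ contains the couplings. In unimolecular dissociation and in chaotic scattering one wants the probability that the system has not decayed by time $t$. When $M$ is comparable to $N$ the resonances overlap strongly, and no single one of them determines this probability.

For random $V$ the spectrum of $X$ follows from the addition law for free variables \cite{Voi,Zee} in its non-hermitean form \cite{Jan}. The case of random $H$ was treated in \cite{Haa}. Gudowska-Nowak, Papp and Brickmann \cite{GPB} used the Blue's function to solve the model in which $H$ has two degenerate levels. Lehner, Nica, Szpojankowski and Zhong \cite{LNSZ} have since computed the corresponding Brown measure for a wide class of $H$. In \cite{GPB} the survival probability was estimated by the Laplace transform of the distribution of widths, and the two-time correlation function needed for the kinetics was left for later work.

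Two effects are missing from such an estimate. The first is the non-orthogonality of eigenvectors. In Ginibre's ensemble it changes a prefactor $t^{-3/2}$ into $t^{-1/2}$ \cite{CM}. Erd\H os, Kr\"uger and Renfrew \cite{EKR} proved this for matrices with independent or elliptically correlated entries, after averaging over the initial state and for $t\le N^c$ with a small $c$.

The second effect is interference, which slows the decay at times of order $\sqrt N$. This quantum relaxation time was observed by Casati, Maspero and Shepelyansky \cite{CMS}. Savin and Sokolov \cite{SS} and Frahm \cite{Fra} derived the ensemble-averaged corrections from the supersymmetric $\sigma$-model, and Frahm gave their scaling form. The corrections were later recovered order by order from periodic-orbit methods \cite{Semi}. These arguments are not rigorous, and they assume a chaotic or disordered closed system. The same time scale appears for powers of Ginibre matrices \cite{SD}.

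We prove a decay law for (\ref{model}) that contains both effects. The couplings are Gaussian, and $H$ need only satisfy the regularity assumptions of section~2. In particular it need not be chaotic. The scaling functions predicted for chaotic systems appear nevertheless, and their argument is fixed by the Blue's function density. The law holds without averaging over the initial state or the noise, up to a time that is optimal within a constant factor.

In section~2 we study the addition law near the edge of the resonance cloud. In section~3 we state and prove the decay law. The proof sums the whole $1/N$ expansion. It uses the reduction of ribbon graphs to schemes, familiar from map enumeration and from hermitean edge problems \cite{Sch}, and its dominant diagrams are the two-encounter diagrams of \cite{Semi}. Section~4 applies the result to the two-level system, and section~5 lists what remains open.

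\section{Addition law at the edge of the cloud.}

The entries of $V$ are independent centred Gaussians with $\E|V_{ja}|^2=1/N$. They are either real ($\beta=1$) or circular complex ($\beta=2$). The matrix $H$ is deterministic and hermitean, and it is real if $\beta=1$. We fix $\gamma>0$ and write
\[
\kappa=1/\gamma,\qquad m=M/N,\qquad \tau=N^{-1}\Tr,\qquad |T|^2=T^\dagger T .
\]
As $N\to\infty$ we assume the following.
\begin{itemize}
\item[(A1)] $m\to m_\infty\in(0,\infty)$. The level distribution of $H$ converges weakly to a compactly supported measure $\mu$ which is not a point mass. The largest distance from a level to $\supp\mu$ tends to zero.
\item[(A2)] $\int(E-h)^{-2}d\mu(h)=\infty$ for every $E\in\supp\mu$.
\item[(A3)] No atom of $\mu$ has mass exactly $m_\infty$. Each atom $\epsilon$ of larger mass has a fixed neighbourhood in which $\epsilon$ is the only level of $H$. We call such atoms \emph{dark levels}.
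\end{itemize}
These conditions hold for any fixed finite set of at least two levels whose limiting weights are positive and different from $m_\infty$. They also hold for equidistant levels filling an interval, and almost surely for GOE and GUE matrices. Constants $c,C>0$ may change from line to line. They do not depend on $N$, on time, on the initial state or on the observable.

\step{Holomorphic solution.}
Outside the spectrum, the addition law expresses $z$ through an auxiliary variable $\lambda$:
\begin{equation}\label{hol}
G=(\lambda-H)^{-1},\quad D=i\kappa-\tau G,\quad K=\frac GD,\quad
z=\lambda+\frac mD,\quad r=m\,\tau|K|^2 .
\end{equation}
The resolvent identity gives
\begin{equation}\label{ident}
z(\lambda)-z(\lambda')=(\lambda-\lambda')\bigl[1-m\tau(K_\lambda K_{\lambda'})\bigr],
\qquad \Im z=(1-r)\Im\lambda-\frac{m\kappa}{|D|^2}.
\end{equation}
In the first lemma we work at $N=\infty$, so that $\tau$ is integration against $\mu$ and $m=m_\infty$.

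\begin{lemma}\label{cloud}
The set $F=\{\lambda:r\le1\}$ is closed. It meets $\supp\mu$ only at the dark levels, where $K$ is regular and $r<1$. The bracket in (\ref{ident}) does not vanish on $F\times F$.

The cloud $\mathcal C=\mathbb C\setminus z(\{r<1\})$ is a non-empty compact subset of the open lower half-plane. It has finitely many highest points, called tops. Near each top $\lambda(z)$ is holomorphic, $\partial r/\partial\Im z<0$, and $\mathcal C=\{\Im z\le-y(\Re z)\}$ with $y$ real analytic and non-constant.
\end{lemma}

\begin{proof}
At a dark level $\epsilon$ the poles of $G$ and $D$ cancel, and $r=m/\mu(\{\epsilon\})<1$. At a zero of $D$ we have $r=\infty$. Let $\lambda$ approach any other point $E$ of $\supp\mu$. Then $I=\tau|G|^2\to\infty$ by (A2) and Fatou's lemma. For each open interval $B$ containing $E$, the Schwarz inequality gives $|D|\le C_B+(\mu(B)I)^{1/2}$. Hence $\liminf r\ge m/\mu(\{E\})>1$. Thus $F$ is closed and avoids these points.

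Suppose that the bracket vanishes. Equality in the Schwarz inequality gives $r=1$ at both points and $K_{\lambda'}=\overline{K_\lambda}$. Now $1/K=D(\lambda)(\lambda-h)$, and $\supp\mu$ has at least two points. So $\lambda'=\bar\lambda$ and $D(\bar\lambda)=\overline{D(\lambda)}$. This is impossible, because the two sides differ by $2i\kappa$.

It follows that $z(\lambda)$ is injective on $F$ and has non-zero derivative there. Since $z-\lambda$ is bounded at infinity, $z$ is a homeomorphism of $F$ onto a closed set, and $\mathcal C$ is compact. Also $F\ne\mathbb C$: either $\supp\mu$ contains a point which is not dark, or $D$ is rational and has a zero. So $\{r=1\}$ is non-empty, and its image lies in $\mathcal C$. Every boundary point of $\mathcal C$ has $r=1$, and therefore $\Im z<0$ by (\ref{ident}).

Near a top, $r$ is a real analytic function of $z$ which is less than $1$ in the upper half-disc. If its gradient vanished at the top, its Hessian would be non-positive. But $\Delta r=4m\tau|\partial_zK|^2>0$, since $D+D'(\lambda-h)$ cannot vanish for two values of $h$. The gradient therefore points downwards, and the boundary is an analytic graph. If $y$ were constant near a top, there would be a segment of tops. By analyticity it would extend past its endpoints, contradicting compactness. Hence the tops are isolated.
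\end{proof}

Let $J$ be a union of small disjoint closed intervals centred at the energies of the tops. Choose $\delta>0$ small, so that $y>\min y+2\delta$ on $\partial J$ and all points of $\mathcal C$ with $\Im z\ge-\min y-2\delta$ lie in the neighbourhoods just described, over $J$. Choose $L$ with $\mathcal C\subset\{|z|<L/2\}$.

By (A1) and (A3), the functions $K$, $z$ and $r$ of finite $N$ converge uniformly on a neighbourhood of $F$. By Rouch\'e's theorem and the implicit function theorem, the inverse $\lambda(z)$ and the curve $y(E)$, $E\in J$, persist for large $N$ and converge with all derivatives. \emph{From now on all quantities are computed with the actual $H$ and $m$.} Only the word ``top'' still refers to the limit. Put
\[
\zeta(E)=E-iy(E),\qquad y_*=\min_Jy,\qquad r(z,\bar w)=m\tau\bigl(K(z)K(w)^\dagger\bigr),
\]
so that $r(z)=r(z,\bar z)$. We call $\zeta(J)$ the edge.

Let $\tilde y=\min(y,y_*+\delta)$ on $J$, and $\tilde y=y_*+\delta$ elsewhere. Let $\Gamma$ be the positively oriented boundary of $\{|\Re z|\le L,\ -L\le\Im z\le-\tilde y(\Re z)\}$, and let $\Gamma_\eta=\Gamma+i\eta$.

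\begin{lemma}\label{contour}
There is $\eta_0\in(0,1)$ such that the following holds for large $N$ and $0<\eta\le\eta_0$. On and outside $\Gamma_\eta$, the function $K$ is holomorphic, the only singularities of $D$ are simple poles at the dark levels, and
\[
r(z)<1,\qquad \|K(z)\|\le\frac C{1+|z|},\qquad |1-m\tau(K(z)K(w))|\ge c .
\]
Moreover $|1-r(z,\bar w)|\ge c$ for $|z|,|w|\ge2L$, and
\begin{equation}\label{lad}
|1-r(z,\bar w)|\ge c\,(\eta+|z-w|),\qquad z,w\in\Gamma_\eta .
\end{equation}
\end{lemma}

\begin{proof}
All claims except (\ref{lad}) follow from Lemma~\ref{cloud}, compactness and uniform convergence. So does the bound $1-r(w)\ge c\eta$ on $\Gamma_\eta$. Since $2|r(z,\bar w)|\le r(z)+r(w)$, we get
\[
|1-r(z,\bar w)|\ge\tfrac12(1-r(w))\ge c\eta .
\]
If $z$ and $w$ are close to each other and to the edge, then
\[
1-r(z,\bar w)=1-r(w)-\partial_zr(w)\,(z-w)+O(|z-w|^2),\qquad|\partial_zr|\ge c .
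\]
These two relations give (\ref{lad}) for such pairs. The other pairs are covered by compactness. Indeed, at $N=\infty$ and for $z,w\in\Gamma$, the equality $r(z,\bar w)=1$ forces $r(z)=1$ and $K(z)=K(w)$. Then $z=w$ is a point of the edge.
\end{proof}

\step{Non-holomorphic solution.}
Inside the cloud the matrix addition law has one more unknown, $u>0$ \cite{GPB,LNSZ}. With
\[
g=\tau\frac{\bar\lambda-H}{|\lambda-H|^2+u},\qquad I=\tau\frac1{|\lambda-H|^2+u},\qquad Q=uI^2,
\]
it reads
\begin{equation}\label{nonhol}
\tilde r:=\frac{mI}{|i\kappa-g|^2+Q}=1,\qquad
z=\lambda+\frac{m\,\overline{(i\kappa-g)}}{|i\kappa-g|^2+Q}.
\end{equation}
Here $Q$ is the squared modulus of the off-diagonal element of the $2\times2$ Green function. The density of resonances is $\varrho=\pi^{-1}\partial g/\partial\bar z$. At a point $\zeta(E)$ of the edge we define
\[
\nu=|\partial_zr|,\qquad\chi=\tau K^2,\qquad\theta=m\tau(K|K|^2),
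\]
\begin{equation}\label{omega}
\omega=m^2\tau|K|^4+\frac1m+2\Re\frac{m\theta^2+2\theta+\chi}{1-m\chi}.
\end{equation}
In section~3 the number $\omega$ will be the weight of an interference vertex.

\begin{lemma}\label{dens}
We have $c\le\omega\le C$ on $J$. The system (\ref{nonhol}) has a real analytic solution near the edge with $u=0$ on it. On the edge
\begin{equation}\label{key}
\varrho=\frac{\nu^2}{\pi\omega},\qquad|\nabla Q|=\frac{2\pi\varrho I}{\nu}.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=(1+m\theta)/(1-m\chi)$ and $\ell=m|K|^2+aK$. Using $m\tau|K|^2=1$, we find $m\tau(K\ell)=a-1$ and
\[
\omega=m^2\tau|K|^4-\frac1m+\frac2m\Re\bigl[a(1+m\theta)\bigr]
=\tau|\ell|^2-\frac{|\tau(K\ell)|^2}{\tau|K|^2}\ge0 .
\]
(A similar positivity occurs for quadratic vector equations \cite{AEK}.) Equality would give $\ell=(a-1)K^\dagger$, that is,
\[
(a-1)D(\lambda-h)-a\bar D(\bar\lambda-h)=m
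\]
for all levels $h$. Then $\Im\lambda\neq0$ and $(a-1)D=a\bar D=m/(2i\Im\lambda)$. Eliminating $a$ gives $m\Im D=|D|^2\Im\lambda$. But $\Im D=\kappa+I\Im\lambda$ and $|D|^2=mI$, so $\kappa=0$, a contradiction. The argument also applies at $N=\infty$, which makes the bounds on $\omega$ uniform.

At $u=0$ the second equation of (\ref{nonhol}) is (\ref{hol}), and $\tilde r=r$. The derivatives of $g$, $z$ and $\tilde r$ on the edge are
\begin{align*}
\partial_\lambda g&=-\chi D^2,&\partial_\lambda z&=1-m\chi,&\partial_\lambda\tilde r&=-(\theta+\chi)D,\\
\partial_ug&=-\theta ID,&\partial_uz&=-(1+m\theta)I/D,&
\partial_u\tilde r&=-I\bigl(m^2\tau|K|^4+2\Re\theta+1/m\bigr).
\end{align*}
So at fixed $z$ we have $d\lambda/du=aI/D$, and substitution gives
\[
\frac{dg}{du}=I\,\partial_zr,\qquad\frac{d\tilde r}{du}=-I\omega\ne0 .
\]
The implicit function theorem gives the solution, with $u=(r(z)-1)/(I\omega)$ to first order. At $u=0$ the function $g$ is holomorphic in $z$. Hence, on the edge, $\partial_{\bar z}g=I\,\partial_zr\,\partial_{\bar z}u=\nu^2/\omega$ and $|\nabla Q|=2I\nu/\omega$.
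\end{proof}

\section{Dissipative many-level system.}

Let $\Pi$ be the orthogonal projection onto the sum, over the dark levels $\epsilon$, of the spaces $\ker(H-\epsilon)\cap\ker V^\dagger$. These states never decay, and $\Pi$ commutes with $X$. If there are no dark levels, $\Pi=0$. For a density matrix $\sigma$ and a hermitean $A$ with $\|A\|\le1$, put
\[
U(t)=e^{-iXt}(1-\Pi),\qquad P_A(t)=\Tr\bigl[A\,U(t)\sigma U(t)^\dagger\bigr],\qquad P=P_{\mathbf 1}.
\]
The survival probability is $\Tr\sigma\Pi+P(t)$.

Let $a_0=1$. For $k\ge1$ let $a_k$ be the number of ways to glue the sides of a $2k$-gon in pairs so that all corners become one vertex. For $\beta=2$ only orientable gluings are allowed. Define
\[
\Phi_\beta(s)=\sum_{k\ge0}a_k\frac{(2s)^k}{(2k)!}.
\]
By the Harer--Zagier formula \cite{HZ}, for $\beta=2$ we have $a_k=(2k-1)!!/(k+1)$ when $k$ is even, and $a_k=0$ otherwise. For $\beta=1$ the sequence begins $1,1,5,41$. Thus
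\[
\Phi_2(s)=\frac{\sinh s}s,\qquad\Phi_1(s)=1+s+\tfrac56s^2+\tfrac{41}{90}s^3+\cdots .
\]
There are $2^k(2k-1)!!$ gluings in all, so $1\le\Phi_2(s)\le\Phi_1(s)\le e^{2s}$ for $s\ge0$. With $G$, $\nu$ and $\varrho$ evaluated at $\zeta(E)$, put
\begin{equation}\label{law}
\Lambda_A(t)=\int_J\frac{\Tr(\sigma|G|^2)}{2\pi\nu}\;
\frac{\tau(A|G|^2)}{\tau|G|^2}\;e^{-2y(E)t}\;
\Phi_\beta\Bigl(\frac{t^2}{2\pi N\varrho}\Bigr)\,dE,\qquad\Lambda=\Lambda_{\mathbf 1}.
\end{equation}

\begin{theorem}
Let $V$ be Gaussian as above and assume (A1)--(A3). There are constants $c_0,C_0>0$ such that the following holds as $N\to\infty$, for all deterministic sequences $\sigma$, $A$ and $t$.
\begin{itemize}
\item[(a)] If $t\to\infty$ and $t\le c_0\sqrt{N\log N}$, then $\E|P_A(t)-\Lambda_A(t)|=o(\Lambda(t))$. In particular $P(t)/\Lambda(t)\to1$ in mean and in probability.
\item[(b)] If $t\ge C_0\sqrt{N\log N}$, then $P(t)/\Lambda(t)\to0$ in probability.
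\end{itemize}
\end{theorem}

Errors will be measured by the integrals $Z_n=\int_Je^{-ny(E)t}dE$, with $Z=Z_2$. On the edge $c\le|G|^2\le C$, so $\Lambda\ge cZ$. For large $t$ and $n\le4$,
\begin{equation}\label{Z}
Z_n\ge ct^{-1/2}e^{-ny_*t},\qquad Z_1^2\le Ct^{-c}Z,\qquad\int_J|y'|e^{-2yt}dE\le Ct^{-c}Z .
\end{equation}
The first bound holds because the minimum of $y$ is interior and $y''$ is bounded. For the other two, consider the set where $y-y_*\le t^{-1/2}$. On it $|y'|\le Ct^{-1/4}$. Its measure is at most $Ct^{-c}$, since near each point of $J$ some derivative of $y$ of bounded order stays away from zero, uniformly in $N$. The Schwarz inequality on this set gives the bound on $Z_1$. Its complement contributes terms with an extra factor $e^{-\sqrt t}$.

We first prove a version of (a) in which a polynomial removes the dark states.

\begin{proposition}
Let $q$ be a fixed polynomial vanishing at the dark levels. Put $f(z)=q(z)e^{-izt}$ and $Y=\Tr[Af(X)\sigma f(X)^\dagger]$. Let $\Lambda^q_A$ be (\ref{law}) with an extra factor $|q(\zeta(E))|^2$ in the integrand. If $c_0$ is small, then in the range of (a)
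\[
\E Y=\Lambda_A^q+o(Z),\qquad\Var Y=o(Z^2).
\]
\end{proposition}

\step{Diagrams and schemes.}
Write $f(X)=(2\pi i)^{-1}\oint f(z)(z-X)^{-1}dz$, and expand
\[
\Tr\bigl[A(z-X)^{-1}\sigma(\bar w-X^\dagger)^{-1}\bigr]
\]
in powers of $VV^\dagger$. For the moment all series are formal series at $z=w=\infty$.

Each term is drawn as a polygon whose sides are alternately $V$ and $V^\dagger$. Its corners are alternately \emph{level} corners and \emph{channel} corners. The two \emph{marks} $A$ and $\sigma$ each split a level corner in two, and together they cut the polygon into a $z$-\emph{arc} and a $w$-\emph{arc}. On the $z$-arc a level corner carries $(z-H)^{-1}$ and a channel corner carries $-i\gamma$. On the $w$-arc they carry $(\bar w-H)^{-1}$ and $i\gamma$.

For the mean we need $p=1$ polygon. For the variance we need $p=2$ polygons, with variables $z_1,w_1,z_2,w_2$, and only connected diagrams. By Wick's theorem we sum over all gluings of the sides in pairs, level end to level end. For $\beta=2$ a side $V$ must be glued to a side $V^\dagger$, which gives the orientable gluings. The result is a ribbon graph with $p$ faces. An edge has weight $1/N$. A channel vertex has weight $M$ times the product of its corners. A level vertex has as weight the trace of the cyclic product of its corners and marks. For $\beta=1$ some factors may be transposed, which affects only the marks.

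We reduce each graph in two steps. First, delete unmarked leaves until none is left. The graph is recovered uniquely by planting a sequence of plane trees in every remaining corner. Summing over these trees replaces the corner weights of a $z$-arc by the solution of
\[
G=(z-H-mb)^{-1},\qquad b=(i\kappa-\tau G)^{-1}.
\]
This is (\ref{hol}) with $b=1/D$. Each arc has one more level corner than channel corners. We may therefore put $K$ in the level corners and $1$ in the channel corners, and multiply by one factor $D$ for each arc. For an arc $\alpha$, let $K_\alpha,D_\alpha$ denote $K(z),D(z)$ or $K(w)^\dagger,\overline{D(w)}$, according to its type.

Second, erase the unmarked vertices of degree two. What remains is a \emph{scheme}: a ribbon graph with $p$ marked faces, all of whose unmarked vertices have degree at least three. Each vertex is coloured ``level'' or ``channel'', and marked vertices are levels. An edge of the scheme with sides on the arcs $\alpha,\alpha'$ stands for a chain of vertices with alternating weights $N\tau(K_\alpha K_{\alpha'})$ and $Nm$. The sum over such chains is $N^{-1}$ times an entry of
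\begin{equation}\label{T}
T_{\alpha\alpha'}=\frac1{1-m\tau(K_\alpha K_{\alpha'})}
\begin{pmatrix}m&1\\1&\tau(K_\alpha K_{\alpha'})\end{pmatrix}.
\end{equation}
Rows and columns give the colours of the two ends, level first.

Suppose the scheme has $n_e$ edges and $n_v$ vertices, and that $n_\sigma$ of the vertices carry a mark $\sigma$. Its total weight is
\begin{equation}\label{weight}
N^{-k}\prod_\alpha D_\alpha\sum_{\rm colourings}\ \prod_{\rm vertices}W\prod_{\rm edges}T,
\qquad k=n_e-n_v+n_\sigma .
\end{equation}
Here $W=m$ at a channel vertex. At a level vertex $W$ is the trace of the product of the $K_\alpha$ and the marks, taken with $\Tr$ if $\sigma$ is present and with $\tau$ otherwise. Since $\sigma$ has trace norm one, in both cases $|W|$ is at most the product of the norms $\|K_\alpha\|$. We call $k$ the \emph{order} of the scheme.

The degree condition gives $2n_e\ge3(n_v-2p)$, so $k\le n_e\le3k+12$. At most $k$ edges lie outside a spanning tree. A scheme is specified by a plane spanning tree, the positions of the remaining half-edges, their pairing and twists, the marks, and the orientations of the faces. There are at most $(2k)^k$ pairings and at most $C^{k+1}$ choices for everything else, colours included. Hence there are at most $C^{k+1}k^k$ coloured schemes of order $k$.

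\step{Singular edges.}
An edge is \emph{singular} if one of its sides lies on a $z$-arc and the other on a $w$-arc. By Lemma~\ref{contour}, only these edges have small denominators in (\ref{T}). Let $n_s$ be their number. The \emph{arc graph} has the $2p$ arcs as vertices, and two arcs are joined in it if they share a singular edge.

\begin{lemma}\label{count}
We have $n_s\le2k+p$. If $p=2$ and equality holds, the arc graph is connected.

If $p=1$, the schemes with $n_s=2k+1$ arise from $a_k$ basic schemes. A basic scheme has two marked leaves, $k$ four-valent vertices and only singular edges. Each of its four-valent vertices may be kept, or pulled apart into two trivalent vertices joined by an edge with two $z$-sides or with two $w$-sides.
\end{lemma}

\begin{proof}
We may assume $n_s\ge1$. Cut all singular edges in the middle, and call the resulting components clusters. Let a cluster have $d\ge1$ singular half-edges and $l$ independent cycles. Counting edges gives
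\begin{equation}\label{euler}
2(n_e-n_v)-n_s=\sum_{\rm clusters}\bigl(d/2+2l-2\bigr).
\end{equation}
Along the boundary of a cluster, the type $z$ or $w$ changes exactly at marks and at singular half-edges. So $d$ has the parity of the number of marks in the cluster.

An unmarked cluster which is a tree with $j$ vertices has $d\ge j+2$, and hence $d\ge4$. Thus unmarked clusters contribute at least $0$ to (\ref{euler}). Equality holds only for one four-valent vertex or two adjacent trivalent vertices. A cluster with an odd number of marks contributes at least $-3/2$. A cluster with a positive even number of marks contributes at least $-1$. In both cases equality requires a tree, with $d=1$ and $d=2$ respectively.

The sum (\ref{euler}) is therefore at least $-3$ if $p=1$. If $p=2$, it is at least $-6$ when $n_\sigma=2$ and at least $-4$ when $n_\sigma=1$. In all three cases $n_s\le2k+p$. Equality forces all clusters to be trees, and each mark $A$ to be the only mark of a cluster with $d=1$.

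Let $p=2$ and assume equality. The singular edge leaving the cluster of a mark $A$ joins the two arcs of the face of that mark. By connectedness, some edge has its sides on different faces. If it is not singular, go around the tree containing it. The face can change only across a singular half-edge, so some singular edge has its sides on different faces. The arc graph is thus connected.

Let $p=1$ and assume equality. A tree with $j$ vertices, one of them marked, has $d\ge j$. So both marks sit on leaves. The other clusters have $d=4$, and there are $k$ of them because $n_s=2k+1$. Contracting them gives a basic scheme. The corners at a four-valent vertex alternate $z,w,z,w$, so the contraction can be undone in exactly the ways stated.

It remains to count basic schemes. The $z$-arc runs once along each of the $2k+1$ edges, and passes twice through each four-valent vertex. The scheme is determined by the pairing of these $2k$ passages and by the relative orientation within each pair. Regard the passages as the sides of a $2k$-gon and the edges as its corners, with the first and last edge forming one corner. The $w$-corners then join the edges exactly as the gluing of the $2k$-gon joins its corners. The $w$-sides form a single arc if and only if the glued polygon has one vertex. Orientable schemes correspond to orientable gluings. The number of basic schemes is therefore $a_k$.
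\end{proof}

\step{Summation over all orders.}
Let $Y_k$ be the sum of the weights (\ref{weight}) of order $k$, integrated against $f(z)\,dz/2\pi i$ for each $z$-arc and against the conjugate of $f(w)\,dw/2\pi i$ for each $w$-arc. The zeros of $q$ cancel the poles of $D$. By Lemma~\ref{contour}, the integrals may be taken over large circles or over any $\Gamma_\eta$.

Suppose first that $k+1>\eta_0t$. Use circles of radius $R=2L(k+1)/(\eta_0t)$. Every edge supplies a factor $C/R$, either from a corner at a level end or from the last entry of (\ref{T}). Since $n_e\ge k$,
\begin{equation}\label{tail}
|Y_k|\le C^{k+1}k^kN^{-k}R^{C-k}e^{2pRt}\le(Ct/N)^k .
\end{equation}
These terms sum to $o(Z^p)$, because $t\to\infty$ and $t/N\to0$.

The bound (\ref{tail}) also justifies the expansion. Replace $e^{-izt}$ by a Taylor polynomial. Only finitely many diagrams then contribute, so $\sum_kY_k$ equals $\E Y$ for $p=1$ and $\Var Y$ for $p=2$. The bound (\ref{tail}) is uniform in the degree of the polynomial. Also $Y^2$ is dominated by $C(1+\|X\|)^Ce^{4t\|X\|}$, which is integrable when $t/N$ is small. Both identities therefore pass to the limit.

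For $k+1\le\eta_0t$ we use $\Gamma_\eta$ with $\eta=(k+1)/t$. On this contour
\[
\oint e^{nt\Im z}|dz|\le C^{k+1}Z_n,\qquad n\le4 .
\]
Suppose that the arc graph of a scheme has components of sizes $n_1,n_2,\dots$, and that a spanning forest of it has $j$ edges. Then the scheme contributes at most
\begin{equation}\label{basic}
C^{k+1}N^{-k}\,\eta^{\,j-n_s}\,(\log t)^j\prod_iZ_{n_i}.
\end{equation}
To see this, apply (\ref{lad}) and bound $n_s-j$ of the singular edges by $C/\eta$, keeping one for each edge of the forest. In a component of size $n$ use $\prod_\alpha e^{t\Im z_\alpha}\le\sum_\alpha e^{nt\Im z_\alpha}$, where $z_\alpha$ is the variable of the arc $\alpha$. Then integrate from the leaves towards $\alpha$. Each step costs $\oint|dz|/(\eta+|z-w|)\le C\log t$.

We call a contribution of order $k$ \emph{negligible} if it is at most
\[
C^{k+1}k^kN^{-k}\eta^{-2k}\,t^{-c}Z^p .
\]
Since $k^k\eta^{-2k}\le t^{2k}/k!$, negligible contributions sum to $O(t^{-c}e^{Ct^2/N}Z^p)$. The factor $t^{-c}e^{Ct^2/N}$ is at most $Ct^{-c}$ for $t\le\sqrt N$, and at most $N^{Cc_0^2-c/2}$ in the rest of the range. It tends to zero if $c_0$ is small.

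\step{The variance.}
Let $p=2$. By Lemma~\ref{count}, $n_s\le2k+1$ unless $j=3$.

If $j=2$ or $j=3$, then $\eta^{j-n_s}\le\eta^{-2k}(k+1)/t$. The product in (\ref{basic}) is $Z^2$, $Z_3Z_1$ or $Z_4$, and each is at most $Ct^{1/2}Z^2$ by (\ref{Z}).

If $j\le1$, then $\eta^{j-n_s}\le\eta^{-2k}$; note that $j=0$ means $n_s=0$. The product is $ZZ_1^2$ or $Z_1^4$, and each is at most $Ct^{-c}Z^2$.

So every $Y_k$ is negligible, and $\Var Y=o(Z^2)$.

\step{The mean.}
Let $p=1$. By (\ref{basic}) and (\ref{Z}), the schemes with $n_s\le2k$ are negligible. The remaining weights, multiplied by $q(z)\overline{q(w)}$, sum to
\begin{equation}\label{lead}
N^{-k}\,\frac{B_k(z,\bar w)}{(1-r(z,\bar w))^{2k+1}} .
\end{equation}
The function $B_k$ is holomorphic and bounded by $C^{k+1}k^k$ for $z,w$ on $\Gamma_\eta$ or in a fixed neighbourhood of the edge.

We compute $B_k$ at $z=w=\zeta(E)$. There the matrix in (\ref{T}) for a singular edge equals $vv^T$, with $v=(m^{1/2},m^{-1/2})^T$. The sum over colours therefore factorizes over the clusters. The two marked leaves, together with the factors $qD$, give
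\[
B_0=|qD|^2\,m\Tr(\sigma|K|^2)\,\tau(A|K|^2)
=|q|^2\Tr(\sigma|G|^2)\,\frac{\tau(A|G|^2)}{\tau|G|^2}.
\]
A four-valent vertex gives $m^2\tau|K|^4+1/m$. A trivalent vertex with corners $z,z,w$ gives $\theta$ as a level and $1$ as a channel. Two such vertices joined by an edge give $(m\theta^2+2\theta+\chi)/(1-m\chi)$. An edge with two $w$-sides gives the complex conjugate. The sum of the three terms is (\ref{omega}), so by Lemma~\ref{count}
\begin{equation}\label{Bk}
B_k=a_k\,\omega^kB_0\qquad\text{at }z=w=\zeta(E).
\end{equation}

The part of the $w$-contour at height $\eta-y_*-\delta$ or lower is negligible, since it carries an extra factor $e^{-\delta t}$. On the rest, $w=\zeta(E)+i\eta$. For such $w$ the function $1-r(\cdot,\bar w)$ has a simple zero $z_0(\bar w)=w+O(\eta)$. This zero is holomorphic in $\bar w$, and it equals $w$ when $w$ is on the edge. It lies inside $\Gamma_\eta$, because $|r(z,\bar w)|<1$ for $z$ on or outside $\Gamma_\eta$. By (\ref{lad}), $|z-z_0|\ge c(\eta+|z-w|)$ for $z\in\Gamma_\eta$.

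Replace (\ref{lead}) by its most singular term,
\[
N^{-k}B_k(z_0,\bar w)\,\bigl[-\partial_zr(z_0,\bar w)\,(z-z_0)\bigr]^{-2k-1}.
\]
The error is at most $C^{k+1}k^kN^{-k}(\eta+|z-w|)^{-2k}$. This follows from Cauchy's estimate when $z$ is near $z_0$, and is immediate otherwise. The error is negligible, by the argument used for $n_s=2k$. The $z$-integral of the singular term is a single residue, equal to
\[
i\,N^{-k}\frac{t^{2k}}{(2k)!}\,
\frac{B_k(z_0,\bar w)\,e^{-iz_0t}}{(-i\partial_zr(z_0,\bar w))^{2k+1}} .
\]

Now lower the $w$-contour onto the edge, and extend it to all of $\zeta(J)$. The added pieces carry a factor $e^{C\eta t-2\delta t}$ and are negligible. On the edge $e^{-iz_0t+i\bar wt}=e^{-2yt}$. Also $-i\partial_zr=\nu(1+O(|y'|))$ and $d\bar w=(1+iy')dE$. The terms containing $y'$ are negligible by (\ref{Z}). Since the edge is traversed from right to left, (\ref{Bk}) gives
\[
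Y_k=\frac{a_k}{(2k)!}\int_J\frac{B_0}{2\pi\nu}
\Bigl(\frac{\omega t^2}{\nu^2N}\Bigr)^ke^{-2yt}\,dE+\text{negligible terms}.
\]
By Lemma~\ref{dens}, $\omega t^2/(\nu^2N)=2s$ with $s=t^2/(2\pi N\varrho)$. The terms of the series $\Phi_\beta(s)$ with $k+1>\eta_0t$ are bounded by $(Ct/N)^k$ and may be added. Summing over $k$ gives $\E Y=\Lambda^q_A+o(Z)$. This proves the Proposition.\qed

\step{Proof of part (a).}
If there are no dark levels, take $q=1$. Otherwise let $q_0(z)=\prod_\epsilon(z-\epsilon)$, the product over dark levels. We claim that, with probability at least $1-Ce^{-cN}$,
\begin{equation}\label{inv}
\|q_0(X)\psi\|\ge c\|\psi\|\qquad\text{whenever }\Pi\psi=0 .
\end{equation}

Let $V_\epsilon$ be the projection of $V$ onto $\ker(H-\epsilon)$. It is an $n\times M$ Gaussian matrix with $\lim n/M>1$. The extreme singular values of such a matrix converge to the limits of $(\sqrt n\pm\sqrt M)/\sqrt N$ \cite{BS}. By Gaussian concentration, with the stated probability $\|V\|\le C$ and all $M$ singular values of each $V_\epsilon$ exceed $c$.

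Let $\psi$ be a unit vector with $\Pi\psi=0$ and $\|(X-\epsilon)\psi\|=\xi\le1$. The imaginary part of $\langle\psi,(X-\epsilon)\psi\rangle$ gives $\|V^\dagger\psi\|\le C\sqrt\xi$. Hence $\|(H-\epsilon)\psi\|\le C\sqrt\xi$. By (A3), $\psi$ is within $C\sqrt\xi$ of its projection $\psi_\epsilon$ onto $\ker(H-\epsilon)$. Thus $\|V_\epsilon^\dagger\psi_\epsilon\|\le C\sqrt\xi$. Since $\psi_\epsilon$ is orthogonal to $\ker V_\epsilon^\dagger$, we get $\|\psi_\epsilon\|\le C\sqrt\xi$. So $\xi\ge c$, and (\ref{inv}) follows.

Choose a polynomial $q$ equal to $0$ at the dark levels and to $1$ at the tops. Put $q_1=q_0(1-q)$ and $\|S\|_\sigma^2=\Tr S\sigma S^\dagger$. As $q(X)\Pi=q_0(X)\Pi=0$, we have $U-f(X)=(1-q(X))U$. When (\ref{inv}) holds, this gives
\[
\|U-f(X)\|_\sigma\le C\|q_1(X)e^{-iXt}\|_\sigma .
\]
The exceptional event contributes $O(e^{-cN})=o(Z)$ to the mean square, because $\|U\|\le1$ and $\|X\|$ has bounded moments. By the Proposition,
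\[
\E\|U-f(X)\|_\sigma^2\le C\Lambda_{\mathbf 1}^{q_1}+o(Z).
\]

Outside any fixed neighbourhood of the tops we have $y\ge y_*+c$, while $\Phi_\beta=e^{o(t)}$. The integral (\ref{law}) therefore concentrates at the tops. Hence $\Lambda^{q_1}_{\mathbf 1}=o(\Lambda)$ and $\Lambda_A^q=\Lambda_A+o(\Lambda)$. The Schwarz inequality now gives $\E|P_A-Y|=o(\Lambda)$, and the Proposition gives $\E|Y-\Lambda_A|=o(\Lambda)$.\qed

\step{Proof of part (b).}
Let $t_0=c_0\sqrt{N\log N}$, $n=\lceil t/t_0\rceil$ and $t_1=t/n\in[t_0/2,t_0]$. Part (a) with $\sigma=\mathbf 1/N$ gives
\[
\E\|U(t_1)\|^2\le N\,\E P(t_1)\le N^Ce^{-2y_*t_1}.
\]
By Markov's inequality, $\|U(t_1)\|^2\le N^{C+1}e^{-2y_*t_1}$ with probability tending to one. Since $U(t)=U(t_1)^n$, on this event every initial state satisfies
\[
P(t)\le\exp\Bigl(-2y_*t+Ct\sqrt{(\log N)/N}\Bigr).
\]
On the other hand, (\ref{Z}) and $\Phi_\beta(s)\ge\sinh s/s$ give
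\[
\Lambda(t)\ge ct^{-1/2}\exp\bigl(-2y_*t+ct^2/N\bigr).
\]
The ratio tends to zero if $C_0$ is large.\qed

\section{Kinetics of the two-level system}

Three features of (\ref{law}) are common to all the Hamiltonians considered.

First, for $1\ll t=O(\sqrt N)$ the probability $P(t)$ is of order $Z$. If the tops have non-zero curvature, this is $t^{-1/2}e^{-2y_*t}$. Integrating $\varrho\,e^{2t\Im z}$ over the part of the cloud near the tops gives instead $(2t)^{-1}\int_J\varrho\,e^{-2yt}dE$ to leading order. The Laplace transform of the width distribution is thus too small by a factor of order $t$.

Second, the initial state enters only through the amplitudes $\Tr(\sigma|G|^2)$. The population surviving at a given top is spread over the levels $h$ with the Lorentzian weights $|\lambda-h|^{-2}$, whatever the initial state.

Third, the time at which interference sets in is $\sqrt{2\pi N\varrho}$. It can be read off from the spectral density at $N=\infty$.

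Now let $H$ have the levels $\pm\epsilon$, each of multiplicity $N/2$, and let $m_\infty\ne1/2$. The system (\ref{nonhol}) was solved for this case in \cite{GPB}. In the variables $z=x-iy$, $y>0$, the solution has $I=\kappa/y$ and
\begin{align*}
Q&=\frac{m\kappa}y-\Bigl(\frac x{2(\epsilon^2-x^2)}-\frac{\kappa x}y\Bigr)^2
-\frac14\Bigl(\kappa+\frac{m-1}y+\frac{\kappa(\epsilon^2-x^2)}{y^2}\Bigr)^2,\\
\varrho&=\frac1{4\pi}\Bigl[\frac{\epsilon^2+x^2}{(\epsilon^2-x^2)^2}+\frac{m-1}{y^2}
+\frac{2\kappa}y\Bigl(\frac{\epsilon^2-x^2}{y^2}-1\Bigr)\Bigr].
\end{align*}
The edge lies on the curve $Q=0$. There the real part of (\ref{hol}) reads $E=\tau(H|G|^2)/\tau|G|^2$. Hence $|G|^2=I(1\pm E/\epsilon)$ on the level $\pm\epsilon$.

Prepare the system in any state of the upper level, and let $A_\pm$ be the projections onto the two levels. By (\ref{key}), the decay law becomes
\begin{equation}\label{two}
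\Lambda_{A_\pm}(t)=\int_J\Bigl(1+\frac E\epsilon\Bigr)\Bigl(1\pm\frac E\epsilon\Bigr)
\frac{|\nabla Q|}{8\pi^2\varrho}\;e^{-2y(E)t}\;
\Phi_\beta\Bigl(\frac{t^2}{2\pi N\varrho}\Bigr)\,dE .
\end{equation}
This holds for every $\gamma>0$, including the two critical couplings of \cite{GPB} at which clouds merge or split. For $m_\infty<1/2$ there are $N-2M$ dark states, and (\ref{two}) describes the component orthogonal to them.

For $m_\infty>1/2$ there are no dark states, and (\ref{two}) gives the populations of the two levels themselves. The functions $y$, $Q$ and $\varrho$ are even in the energy. If the tops are at the energies $\pm x_*$, the fraction of the surviving population found in the lower level therefore satisfies
\[
\frac{P_{A_-}(t)}{P(t)}\longrightarrow\frac12\Bigl(1-\frac{x_*^2}{\epsilon^2}\Bigr)
\]
in probability, throughout the range of part (a).

\section{Conclusions}

For Gaussian couplings and under (A1)--(A3), the solution of the Blue's function equation near the highest points of the cloud determines the decay for $1\ll t\le c_0\sqrt{N\log N}$. The position of the edge gives the rates. The slope of the off-diagonal element gives the amplitude, in line with its known relation to eigenvector overlaps \cite{JNN}. The density gives the quantum relaxation time. The form of the interference factor depends only on whether the couplings are real or complex.

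We have located the breakdown of this law only up to the constants $c_0$ and $C_0$. We expect the decay at later times to be governed by the few narrowest resonances of the sample, but we have not proved this. We have also not treated non-Gaussian couplings, or levels of weight exactly $m_\infty$.

\end{document}
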